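# Self-Directed Learning of Almost Every Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-directed learner chooses the order in which it classifies a pool of $n$ points. Diakonikolas, Kontonis, Tzamos and Zarifis (2023) showed that, for halfspaces in $\mathbb R^d$, it can classify 99% of any pool with $\tilde O(d^2)$ mistakes, regardless of $n$. We show that a binary class admits a bound independent of $n$ if and only if its VC dimension $d$ is finite, and that the optimal bound is then $\Theta(d)$. We also determine the price of efficiency. If the learner may leave out an $\varepsilon$ fraction of the pool and knows the class only through $Q\ge\mathrm{poly}(n)$ calls to a consistency oracle, the minimax number of mistakes is
$$\Theta\Big(d\cdot\min\Big\{\log\frac{2n}{d},\ \Big(1+\frac{d}{\log Q}\Big)\log\frac1\varepsilon\Big\}\Big).$$
With polynomially many calls, the best bound independent of $n$ for 99% of the pool is therefore $\Theta(d^{3/2})$. In particular, halfspaces have a polynomial-time learner with $O(d^{3/2})$ mistakes.

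## 1 Introduction

Picture a new clerk filing a large stack of letters under the eye of a supervisor, who corrects every error. The clerk may take the letters in any order, and may leave a small tray of doubtful ones unfiled. Must a larger stack lead to more errors? This is *self-directed learning* (Goldman and Sloan, 1994) with permission to leave out a small fraction of the points. Diakonikolas et al. (2023) call it *strong* self-directed learning.

The same question arises when a classifier works through a backlog of transactions. Wrong decisions are reported and are costly, and a fixed share of the backlog can be handed to a slower process. One would like the number of wrong decisions to stay bounded as the backlog grows.

Formally, the learner receives $n$ unlabeled points, whose labels come from an unknown concept in a class $\mathcal H$. In each round it selects a new point, predicts its label, and is told the truth. It may stop when at most $\varepsilon n$ points remain.

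Both freedoms matter. If every point must be predicted, there are classes of VC dimension 3 with no bound independent of $n$ (Ben-David et al., 1995). If points must be predicted in random order, halfspaces require $\Omega(d\log n)$ mistakes on the first 1% alone (Diakonikolas et al., 2023). With both freedoms, Diakonikolas et al. obtained a bound independent of $n$ for halfspaces. Their proof uses the Forster transform, a tool specific to linear classifiers. It leaves open which other classes admit such a bound, and how the bound should depend on the dimension. We settle both questions.

- A bound independent of $n$ exists exactly when $d=\mathrm{VC}(\mathcal H)$ is finite. Every such class needs $\Omega(d)$ mistakes and can be learned with $O(d\log(1/\varepsilon))$. The logarithm is necessary for some classes.
- For learners that access the class through a consistency oracle, we find the minimax number of mistakes, up to universal constants, as a function of $n$, $d$, $\varepsilon$ and the number of calls.
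- With $\mathrm{poly}(n)$ calls and constant $\varepsilon$, the optimal bound independent of $n$ is $\Theta(d^{3/2})$. This improves the polynomial-time bound for halfspaces from $\tilde O(d^2)$ to $O(d^{3/2})$, and extends it to every class with an efficient consistency test.

Two further results describe the reach of the characterization.

- If the best concept mislabels $\mathrm{OPT}$ points, then $O(\mathrm{OPT}+d\log(1/\varepsilon))$ mistakes suffice.
- With infinitely many labels, there is a PAC learnable class that requires $\Omega(\log n)$ mistakes on half of the pool.

## 2 Literature Review

**Self-Directed Learning:** Goldman and Sloan (1994) gave constant mistake bounds for several specific classes. Devulapalli and Hanneke (2024) characterize the optimal bound when every point must be predicted. Ben-David et al. (1995) and Kuhlmann (1999) separate that bound from the VC dimension, and the class in Theorem 4.9 follows their recursive idea. The closest work is Diakonikolas et al. (2023). They predict an $\Omega(1/d)$ fraction of a linearly separable pool with $O(d\log d)$ mistakes, and then repeat. Algorithm 2 has the same outer loop.

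**Abstention and Shattered Sets:** Sayedi et al. (2010) trade mistakes against abstentions in a model where abstaining reveals the label. Our learner is told nothing about the points it leaves out. Hanneke (2012) infers labels by comparing the sets shattered by the two restrictions of a version space, and Alon et al. (2021) use weighted counts of shattered sets as a potential. Goel et al. (2023) use shattering probabilities to predict with abstention on a stream containing adversarial insertions, with $O(d^2\log T)$ mistakes in $T$ rounds. Algorithm 1 adapts this line of work, and inequality (1) below is essentially theirs.

**Oracle-Efficient Learning:** Daskalakis and Golowich (2024) study PAC learning with the yes/no consistency oracle used here. Assos et al. (2023), Kozachinskiy and Steifer (2024), Attias et al. (2025) and Wu (2026) study online and transductive learning with related oracles. In those models the learner neither chooses the order nor omits points. Padding a sample with randomly labeled points is a known device (Kakade and Kalai, 2005; Cesa-Bianchi and Shamir, 2011; Vadhan, 2017). Algorithm 2 uses the logarithms of the probabilities that such paddings are consistent, at all lengths at once.

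**Other tools:** Sauer's lemma (Sauer, 1972) says that a class of VC dimension at most $d$ induces at most $(em/d)^d$ labelings of $m\ge d$ points. We also use the majority-of-three theorem of Aden-Ali et al. (2024), stated in Section 4.1.3.

## 3 Formal Setup and Definitions

Let $\mathcal H$ be a nonempty class of functions from an instance space $\mathcal X$ to $\{0,1\}$. A *pool* $S$ is a finite multiset of $n$ instances. We treat copies as distinct points and identify $\mathcal H$ with its restriction to $S$, which does not increase the VC dimension. Throughout, $0<\varepsilon\le1/2$ and $\log$ has base 2. Asymptotic notation hides only universal constants, unless it carries a subscript.

### 3.1 The protocol

A target $h^*\in\mathcal H$ is fixed before the game. The learner sees $S$ and repeats the following steps.

1. It selects a point $x\in S$ that it has not yet predicted.
2. It announces a label $\hat y$.
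3. It observes $h^*(x)$, and has made a mistake if $\hat y\ne h^*(x)$.

The learner may be randomized. It may stop only when at most $\varepsilon n$ points are unpredicted.

### 3.2 Definitions

**Definition 3.1 (VC dimension).** A class $\mathcal V$ *shatters* a set $I$ if it induces all $2^{|I|}$ labelings of $I$. In particular, the empty set is shattered exactly when $\mathcal V$ is nonempty. The supremum of the sizes of shattered sets is $\mathrm{VC}(\mathcal V)$. We write $\mathcal V_{x\to y}=\{h\in\mathcal V:h(x)=y\}$.

**Definition 3.2 (Known class).** Let
$$M(\mathcal H,\varepsilon)=\sup_S\ \inf_{\mathsf{Lrn}}\ \sup_{h^*\in\mathcal H}\ \mathbb E[\text{number of mistakes}],$$
where $S$ ranges over pools of all finite sizes and the learner knows $\mathcal H$.

**Definition 3.3 (Oracle access).** A list of labeled pool points is *consistent* if some concept agrees with all of it. A *consistency oracle* reports whether a given list is consistent. Consider learners that know $n,d,\varepsilon$ but not the class, and make at most $Q$ oracle calls. Let $M(n,d,\varepsilon,Q)$ be their minimax expected number of mistakes, over all classes of VC dimension at most $d$ on $n$ points and all targets.

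The lexicographically first concept agreeing with a consistent list can be computed with $n$ calls, by fixing one label at a time.

## 4 Optimal mistake bounds in the realizable setting

Our first theorem identifies the classes whose mistake bound does not grow with the pool.

**Theorem 4.1.** *If $\mathrm{VC}(\mathcal H)=\infty$ then $M(\mathcal H,\varepsilon)=\infty$. If $\mathrm{VC}(\mathcal H)=d$ with $1\le d<\infty$, then*
$$d/8\ \le\ M(\mathcal H,\varepsilon)\ \le\ 3.5\,d\ln(2e/\varepsilon).$$
*For all $d\ge4$ and $\varepsilon$, some class of VC dimension at most $d$ has $M(\mathcal H,\varepsilon)=\Omega(d\log(1/\varepsilon))$.*

Our second theorem gives the trade-off between mistakes and oracle calls.

**Theorem 4.2.** *There is a universal constant $C_0$ such that, for all $4\le d\le n$, all $\varepsilon$ and all $Q\ge n^{C_0}$,*
$$M(n,d,\varepsilon,Q)=\Theta\Big(d\cdot\min\Big\{\log\frac{2n}{d},\ \Big(1+\frac{d}{\log Q}\Big)\log\frac1\varepsilon\Big\}\Big).$$

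**Corollary 4.3.** *For every constant $c\ge C_0$ and all $d\ge4$,*
$$\sup_{n\ge d}M(n,d,\varepsilon,n^c)=\Theta_c\Big(d\log(1/\varepsilon)+d^{3/2}\sqrt{\log(1/\varepsilon)}\Big).$$
*For halfspaces on pools in $\mathbb Q^d$, the upper bound is attained in time polynomial in the input size.*

We begin with the easiest bound.

**Lemma 4.4.** *If $\mathcal H$ shatters $d$ points, then for every $n\ge d$ there is a pool of size $n$ on which every learner makes at least $d/8$ expected mistakes for some target.*

*Proof.* Take $\lfloor n/d\rfloor$ or $\lceil n/d\rceil$ copies of each shattered instance, and label the $d$ instances by independent fair coins. Each instance has at most $2n/d$ copies, and at least $n/2$ points are predicted. So the learner meets at least $d/4$ distinct instances. At each first meeting it errs with probability $1/2$. ∎

### 4.1 Upper Bounds

In this subsection $d\ge1$ is a known upper bound on $\mathrm{VC}(\mathcal H)$.

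#### 4.1.1 A known class

Put $\lambda=2d/(\varepsilon n)$, and for $\mathcal V\subseteq\mathcal H$ let
$$\Phi(\mathcal V)=\sum_{I\subseteq S\text{ shattered by }\mathcal V}\lambda^{|I|}.$$

> **Algorithm 1: Weigh-and-Predict**$(\mathcal H,S,d,\varepsilon)$
> 1. Set $\mathcal V\leftarrow\mathcal H$.
> 2. While more than $\varepsilon n$ points are unpredicted:
>    - Choose an unpredicted $x$ and a label $y$ minimizing $\Phi(\mathcal V_{x\to y})$.
>    - Predict $1-y$ at $x$, and set $\mathcal V\leftarrow\mathcal V_{x\to h^*(x)}$.

The weight $\lambda$ removes the dependence of the initial potential on $n$. In exchange, there can be points at which neither label lowers the potential much. We show that there are never more than $\varepsilon n$ of them.

**Theorem 4.5.** *Weigh-and-Predict makes at most $3.5\,d\ln(2e/\varepsilon)$ mistakes.*

*Proof.* Fix a nonempty $\mathcal V$. Let $\Phi_x$ be the part of the sum $\Phi(\mathcal V)$ coming from sets that contain $x$.

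**Finding a good point.** A set $I$ shattered by $\mathcal V_{x\to0}$ or by $\mathcal V_{x\to1}$ omits $x$ and is shattered by $\mathcal V$. If both shatter $I$, then $\mathcal V$ shatters $I\cup\{x\}$. Therefore
$$\Phi(\mathcal V_{x\to0})+\Phi(\mathcal V_{x\to1})\le\Phi(\mathcal V)+\Phi_x/\lambda.\tag{1}$$
Shattered sets have at most $d$ elements, so $\sum_x\Phi_x\le d\,\Phi(\mathcal V)$. Hence at most $2d/\lambda=\varepsilon n$ points satisfy $\Phi_x/\lambda>\Phi(\mathcal V)/2$. While the loop runs, some unpredicted point is not among them. By (1), one of its labels has $\Phi(\mathcal V_{x\to y})\le\frac34\Phi(\mathcal V)$.

**Counting mistakes.** Each mistake thus multiplies $\Phi$ by at most $3/4$, and a correct prediction cannot increase it. We have $\Phi\ge1$ as long as $\mathcal V$ is nonempty. Initially,
$$\Phi(\mathcal H)\le\sum_{k\le d}\frac{(n\lambda)^k}{k!}\le\Big(\frac2\varepsilon\Big)^d\sum_{k\le d}\frac{d^k}{k!}\le\Big(\frac{2e}{\varepsilon}\Big)^d.$$
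The claim follows because $1/\ln(4/3)<3.5$. ∎

#### 4.1.2 Oracle access and large pools

Testing whether one set is shattered can take $2^d$ calls, so we turn to a potential that can be estimated by sampling. Fix an integer $1\le L\le d$, and put $m=7d$ and $\theta=2^{-L-1}$.

Let $R\subseteq S$ be nonempty and let $F$ be a list of labeled points. Let $p_j(F)$ be the probability that $F$, padded with $j$ independent uniform elements of $R\times\{0,1\}$, is consistent. Write $F+z$ for $F$ with the labeled point $z$ appended, and define
$$a_j(F)=\theta+p_j(F),\qquad \Psi(F)=\sum_{j=0}^{m-1}\ln\frac{a_j(F)}{\theta},\qquad \Delta_F(z)=\sum_{j=0}^{m-1}\Big(1-\frac{a_j(F+z)}{a_j(F)}\Big).$$
The estimate $\hat\Delta_F$ replaces each probability by an empirical frequency from fresh random paddings.

> **Algorithm 2: Pad-and-Predict**$(S,d,\varepsilon,L)$
>
> While more than $\varepsilon n$ points are unpredicted, run the following phase.
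> 1. Let $R$ be the set of unpredicted points and let $F$ be empty. Keep $R$ fixed during the phase.
> 2. Compute $\hat\Delta_F$ on $R\times\{0,1\}$.
> 3. While some unpredicted $x$ and label $y$ satisfy $\hat\Delta_F(x,y)\ge3L/16$:
>    - Predict $1-y$ at $x$.
>    - If this is a mistake, set $F\leftarrow F+(x,y)$ and recompute $\hat\Delta_F$.
> 4. If the phase made no prediction, predict $0$ at any point of $R$.

The potential $\Psi$ measures how much random padding the class can absorb on top of the mistakes in $F$. The learner bets against labels that would sharply reduce this capacity. Long paddings are almost never consistent, so many such labels must exist.

**Lemma 4.6.** *Let $F$ be consistent.*

1. *We have $0\le\Psi(F)\le2mL$, and $\Psi(F)-\Psi(F+z)\ge\Delta_F(z)$ for every $z$.*
2. *At least $L|R|/(4m)$ points $x\in R$ have a label $y$ with $\Delta_F(x,y)\ge L/4$.*

*Proof.* Each term of $\Psi$ lies between $0$ and $\ln(1+2^{L+1})\le2L$. The inequality $\ln(1/t)\ge1-t$ gives the rest of part 1.

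For part 2, abbreviate $a_j=a_j(F)$. For uniform $z\in R\times\{0,1\}$ we have $\mathbb E\,a_j(F+z)=a_{j+1}$. A consistent list remains consistent under at least one of the two labels of a new point, so $p_j(F)/2\le p_{j+1}(F)\le p_j(F)$. It follows that $a_{j+1}/a_j\in[1/2,1]$. On this interval $1-t\ge\frac12\log(1/t)$, by convexity. Hence
$$\mathbb E\,\Delta_F(z)=\sum_{j=0}^{m-1}\Big(1-\frac{a_{j+1}}{a_j}\Big)\ge\frac12\log\frac{a_0}{a_m}.$$
Here $a_0\ge1$. By Sauer's lemma,
$$p_m(F)\le(em/d)^d\,2^{-m}=(7e/128)^d\le4^{-d}\le\theta.$$
So $a_m\le2^{-L}$ and $\mathbb E\,\Delta_F(z)\ge L/2$. Since $0\le\Delta_F\le m$, the event $\Delta_F(z)\ge L/4$ has probability at least $L/(4m)$. The fraction of points that have such a label is at least as large. ∎

**Theorem 4.7.** *Pad-and-Predict can be run with $O(4^Ln^2d^3\log(2nd))$ oracle calls so that its expected number of mistakes is $O\big((d^2/L)\log(1/\varepsilon)\big)$.*

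*Proof.* **Accuracy.** There are at most $n$ phases and at most $n$ mistakes. So $\hat\Delta_F$ is computed at most $2n$ times, each time from at most $3nm$ probabilities. Put $\xi=\theta L/(32m)$. By Hoeffding's inequality, $O(\xi^{-2}\log(nm))$ calls estimate one probability within $\xi$, except with probability $1/(6n^3m)$. This gives the stated number of calls. All estimates are accurate except with probability $1/n$, and that exception contributes at most 1 to the expected number of mistakes.

Assume from now on that all estimates are accurate. If $b=a_j(F+z)$ and $a=a_j(F)$ have estimates $\hat b$ and $\hat a$, then $b\le a$ and $\hat a\ge\theta$. Thus
$$\Big|\frac{\hat b}{\hat a}-\frac ba\Big|\le\frac{|\hat b-b|}{\hat a}+\frac ba\cdot\frac{|\hat a-a|}{\hat a}\le\frac{2\xi}\theta.$$
Summing over $j$ gives $|\hat\Delta_F-\Delta_F|\le L/16$.

**Mistakes in a phase.** The list $F$ contains only true labels, so it is consistent. By Lemma 4.6, each mistake in step 3 lowers $\Psi(F)$ by at least $L/8$. There are therefore at most $16m$ such mistakes.

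**Number of phases.** When step 3 ends, every $x\in R$ with $\max_y\Delta_F(x,y)\ge L/4$ has been predicted. Applied to the final list $F$, Lemma 4.6 shows that these points form at least an $L/(4m)$ fraction of $R$. So step 4 does nothing, and there are at most $\lceil(4m/L)\ln(1/\varepsilon)\rceil$ phases. Multiplying by $16m$ proves the theorem. ∎

#### 4.1.3 Oracle access and small pools

> **Algorithm 3: Draw-and-Vote**$(S,d)$
> 1. For $t=1,\dots,T=\lceil n\ln(en/d)\rceil$, draw $X_t$ uniformly from $S$. If it is unpredicted:
>    - Split the first $3\lfloor(t-1)/3\rfloor$ draws into three consecutive blocks of equal size.
>    - For each block, compute the lexicographically first consistent concept.
>    - Predict their majority vote at $X_t$.
> 2. Predict $0$ at all remaining points.

This is the standard conversion of a PAC learner into a random-order learner. Aden-Ali et al. (2024) prove the following. For any distribution, any target in a class of VC dimension at most $d$, and any rule returning a consistent concept, the majority of the rule's outputs on three independent i.i.d. samples of size $s$ has expected error $O(d/s)$.

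**Proposition 4.8.** *For $d\le n$, Draw-and-Vote predicts the whole pool with at most $3n^2$ calls and $O(d\log(2n/d))$ expected mistakes.*

*Proof.* Each prediction uses at most $3n$ calls. The draw $X_t$ is independent of the earlier draws, whose labels are all known. So it causes a mistake with probability $O(\min\{1,d/t\})$. These probabilities sum to $O(d\log(2T/d))=O(d\log(2n/d))$. The expected number of points left for step 2 is at most $ne^{-T/n}\le d$. ∎

### 4.2 Lower Bounds

We first show that the factor $\log(1/\varepsilon)$ is needed even when the class is known.

**Theorem 4.9.** *Let $4\le d\le n$ and $b=\lfloor d/4\rfloor$. Let $k\ge1$ be an integer with $3^k\le\min\{n/b,\,1/(4\varepsilon)\}$. There is a class of VC dimension at most $d$ on $n$ points for which every learner makes at least $bk/9$ expected mistakes on some target.*

*Proof.* For $u,x\in\mathbb Z_3^k$, let $h_u(x)=1$ if $x\ne u$ and $x_j=u_j+1$ at the first position $j$ where they differ. Otherwise let $h_u(x)=0$.

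**The dimension.** We claim that these concepts induce at most $5(s-1)$ nonconstant labelings on any set $Z$ of $s\ge1$ strings. We use induction on the string length, the case of length zero being trivial.

Split $Z$ into $Z_0,Z_1,Z_2$ by the first symbol. A concept with $u_1=c$ equals $1$ on $Z_{c+1}$ and $0$ on $Z_{c+2}$. On $Z_c$ it acts as a concept for shorter strings. If only one part is nonempty, the claim is inherited. If $q\ge2$ parts are nonempty, the total number of labelings is at most
$$(3-q)+\sum_{c:\,Z_c\ne\emptyset}\big(5(|Z_c|-1)+2\big)=5s-4q+3\le5(s-1).$$
This proves the claim. Five strings thus have at most $22$ labelings, so the VC dimension is at most 4.

Now take the instances $[b]\times\mathbb Z_3^k$ and the concepts $(i,x)\mapsto h_{u^i}(x)$, for arbitrary strings $u^1,\dots,u^b$. This class has VC dimension at most $4b\le d$. Fill the pool with nearly equal numbers of copies of the instances. Each has at least $n/(2b3^k)$ copies. So at most $2\varepsilon b3^k\le b/2$ instances can have all their copies unpredicted at the end.

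**The mistakes.** Choose the $u^i$ independently and uniformly. For each $i$ we disclose a growing prefix of $u^i$, initially empty. Call a prediction at $(i,x)$ *live* if this prefix is shorter than $k$ and $x$ extends it. After a live prediction, disclose $u^i$ through its first difference from $x$, or entirely if $u^i=x$.

The disclosed prefixes determine all labels seen so far, and the undisclosed symbols remain uniform. Hence a live prediction is wrong with probability at least $1/3$. It discloses at most $\sum_{j\ge0}3^{-j}=3/2$ new symbols in expectation.

Once a copy of $(i,u^i)$ is predicted, all of $u^i$ has been disclosed. This happens for at least $b/2$ indices $i$, so at least $bk/2$ symbols are disclosed. The expected number of live predictions is therefore at least $bk/3$, and that of mistakes is at least $bk/9$. ∎

For the oracle lower bound, we build a class with many levels. Each level costs about $d$ mistakes, and the oracle does not expose a level until the learner has paid for it. We first analyze this process without the oracle.

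**Definition 4.10 (Level game).** The parameters are integers $D,r\ge1$ and a number $w\in[0,1/4]$. Each point independently receives a type, as follows. For $u=1,\dots,D$ in turn, a point still without a type becomes

- a *key* of level $u$ with probability $\pi_u=2^{-u-3}$, or
- a *wall* of level $u$ with probability $w$.

Points left without a type are *plain*. Keys have label 1 and all other points have label 0. Write $K_u$ and $W_u$ for the keys and walls of level $u$, and $K_{\le u}$ and $W_{\le u}$ for their unions up to level $u$.

The protocol of Section 3.1 is played with a counter $t$, initially 0. The learner is shown $K_u$ and $W_u$ for all $u\le t$. After each prediction, $t$ is increased by one, repeatedly, as long as at least $r$ predicted keys have level greater than $t$. A point is *hidden* while it lies outside $K_{\le t}\cup W_{\le t}$.

The *history* consists of the learner's coins, the observed labels and the sets shown. For fixed coins, a given history occurs exactly when the type of each point lies in a set specified by that history. Consequently:

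$(*)$ Given the history, the types are independent. A hidden point has its original distribution, conditioned on having no type after step $t$ and, if it has been predicted, on its label.

**Lemma 4.11.** *Suppose $(1-w)^D\ge\varepsilon^{1/4}$ and $n\ge2^{15}4^Dr$. Then every learner in the level game makes at least $rD/32$ mistakes with probability at least $1/2$.*

*Proof.* The probability that a point is plain is
$$\rho=\prod_{u=1}^D(1-w-\pi_u)\ge(1-w)^D\Big(1-\tfrac43\sum_u\pi_u\Big)\ge\tfrac56(1-w)^D.$$
Since $\varepsilon\le2^{-3/4}\varepsilon^{1/4}$, this gives $\varepsilon\le0.72\rho$. Since $w\le1/4$, it also gives $\rho^2\ge2^{-D-1}$. In particular $\rho n\ge2^{15}$.

**The counter reaches $D$.** By Chebyshev's inequality there are at least $0.97\rho n$ plain points, except with probability $1/16$. In that case the learner must predict at least $\rho n/4$ of them, and plain points are always hidden.

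By $(*)$, while $t<D$, each prediction at a hidden point finds a key of level $D$ with conditional probability at least $\pi_D\rho$. Finding $r$ such keys forces $t=D$. So the probability of ending with $t<D$ after at least $\rho n/4$ predictions at hidden points is at most
$$\Pr\big[\mathrm{Bin}(\lceil\rho n/4\rceil,\pi_D\rho)<r\big].$$
This binomial has mean $\mu\ge n4^{-D}/64\ge2^9r$. By Chebyshev's inequality the probability is at most $4/\mu\le1/16$. Hence the counter reaches $D$ except with probability $1/8$.

**Many keys are discovered.** A *discovery* is a prediction at a hidden key. Its *lag* is the level of the key minus the current value of $t$. Each increase of the counter is supported by at least $r$ discovered keys, and a key with lag $\ell$ supports at most $\ell$ increases. So if the counter reaches $D$, the lags sum to at least $rD$.

For a hidden unpredicted point and $u>t$, the probability of being a key of level $u+1$ is at most half that of being a key of level $u$. Given the history and that a discovery occurs, the lag is therefore dominated by a geometric variable of mean 2.

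Put $J=\lceil rD/16\rceil$. The first $J-1$ discoveries, or all of them if there are fewer, have expected total lag at most $2(J-1)<rD/8$. By Markov's inequality, the probability of reaching $D$ with fewer than $J$ discoveries is at most $1/8$.

**Discoveries cost mistakes.** Call a prediction at a hidden point *notable* if the point is a key or the predicted label is 1. Call it *lucky* if both hold. Every discovery is notable, and every notable prediction is either lucky or a mistake.

A hidden unpredicted point is a key with conditional probability at most $1/8$. Thus, in each round, the conditional probability of a lucky prediction is at most $1/8$ times that of a notable one. Among the first $J$ notable predictions, the expected number of lucky ones is then at most $J/8$. It exceeds $J/2$ with probability at most $1/4$.

The three exceptional events have total probability at most $1/2$. Outside them, the learner makes at least $J/2\ge rD/32$ mistakes. ∎

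**Theorem 4.12.** *Let $d\ge4$ and $Q\ge2$, and suppose $w=2\ln(8Q)/d\le1/4$. If an integer $D\ge1$ satisfies*
$$D\le\frac{\log(1/\varepsilon)}{8w}\qquad\text{and}\qquad n\ge2^{15}4^Dd,$$
*then $M(n,d,\varepsilon,Q)\ge dD/256$.*

*Proof.* Draw types as in the level game, with $r=\lfloor d/2\rfloor$. Since $1-w\ge2^{-2w}$, the hypotheses of Lemma 4.11 hold. Identify a concept with its set of positive points, and define
$$\mathcal H_u=\{K_{\le u}\cup A:\ A\subseteq S\setminus W_{\le u},\ |A|\le d-1\},\qquad\mathcal H=\bigcup_{u=0}^D\mathcal H_u.$$
The target is $K_{\le D}\in\mathcal H_D$.

**The dimension.** Let $|Z|=d+1$. Let $z$ be a key of lowest level in $Z$, or any point of $Z$ if it has no keys. If a concept in $\mathcal H_u$ omits $z$, then $K_{\le u}\cap Z=\emptyset$. That concept has at most $d-1$ positive points in $Z$. So no concept meets $Z$ in $Z\setminus\{z\}$, and $\mathrm{VC}(\mathcal H)\le d$.

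**Simulating the oracle.** Fix a learner. We may assume that, whatever answers it receives, it makes at most $Q$ calls and predicts enough points. Run it in the level game, and answer each call according to $\mathcal H_0\cup\dots\cup\mathcal H_t$, where $t$ is the current counter. These answers depend only on the history, so Lemma 4.11 applies to the simulated run.

Call an answer *false* if it differs from the answer for $\mathcal H$. Consider a call with positive points $P$ and negative points $N$. If they intersect, both answers are no. If they are disjoint, the call is consistent with $\mathcal H_u$ exactly when
$$N\cap K_{\le u}=\emptyset,\qquad P\cap W_{\le u}=\emptyset,\qquad|P\setminus K_{\le u}|\le d-1.$$
A false answer requires these conditions to hold for some $u>t$ and to fail for $t$. The first two conditions pass from $u$ to $t$. So a false answer requires
$$t<D,\qquad P\cap W_{\le t}=\emptyset,\qquad|P\setminus K_{\le t}|\ge d,\qquad P\cap W_{t+1}=\emptyset.$$

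The first three requirements are determined by the history. When they hold, $P$ contains at least $d$ hidden points, and fewer than $r$ of them are predicted keys. The others, at least $d/2$ in number, are unpredicted or have been observed to have label 0. By $(*)$, each of these lies in $W_{t+1}$ independently with probability at least $w$. The answer is thus false with probability at most $e^{-wd/2}=1/(8Q)$.

**Total mistakes.** With probability at least $7/8$ no answer is false, and then the simulated run equals the real one. By Lemma 4.11, the real run has at least $rD/32$ mistakes with probability at least $3/8$. Since $r\ge d/3$, the expected number of mistakes is at least $dD/256$. Some fixed assignment of types does at least as well as this average. ∎

### 4.3 Concluding the main results

*Proof of Theorem 4.1.* Lemma 4.4 and Theorem 4.5 give the first two statements.

Next take the largest admissible $k$ in Theorem 4.9, and use Lemma 4.4 if there is none. For all $4\le d\le n$, this gives a class of VC dimension at most $d$ on $n$ points that forces
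$$\Omega\big(d\cdot\min\{\log(2n/d),\ \log(1/\varepsilon)\}\big)\tag{2}$$
expected mistakes. Choosing $n\ge d/\varepsilon$ proves the last statement. ∎

*Proof of Theorem 4.2.* For the upper bound, let $L=\min\{d,\lfloor\frac14\log Q\rfloor\}$. If $C_0$ is large enough, then $L\ge1$ and Pad-and-Predict uses $\sqrt Q\cdot O(n^6)\le Q$ calls. By Theorem 4.7 it makes $O(d(1+d/\log Q)\log(1/\varepsilon))$ expected mistakes. Proposition 4.8 gives the other term of the minimum. The learner runs whichever algorithm has the smaller bound.

The lower bound (2) holds for learners that know the class, and hence for oracle learners. It suffices when $d<8\ln(8Q)$, since then $d/\log Q=O(1)$. Otherwise take the largest admissible $D$ in Theorem 4.12, and use Lemma 4.4 if there is none. This gives
$$\Omega\Big(d\cdot\min\Big\{\log\frac{2n}d,\ \frac d{\log Q}\log\frac1\varepsilon\Big\}\Big).$$
The larger of this bound and (2) has the claimed order. ∎

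*Proof of Corollary 4.3.* Put $B=\log(1/\varepsilon)\ge1$. For every $n\ge d$,
$$\min\{\log(2n),\ B+dB/\log n\}\le B+\sqrt{2dB},$$
which gives the upper bound.

For the lower bound take $n=d\cdot2^{\lceil B+\sqrt{dB}\rceil}$, so that $\log(2n/d)\ge B+\sqrt{dB}$. If $B\le d$, then $\log n=O(\sqrt{dB})$ and $dB/\log(n^c)=\Omega_c(\sqrt{dB})$. If $B>d$, then $\sqrt{dB}\le B$. In both cases Theorem 4.2 gives $\Omega_c(d(B+\sqrt{dB}))$.

With $Q=n^{C_0}$, both oracle algorithms run in polynomial time apart from their calls. Halfspaces have VC dimension $d+1$, and a consistency call for them is a linear program. Pools with at most $d+1$ points can be predicted arbitrarily. ∎

**Remark 1.** Pad-and-Predict uses $\varepsilon$ only to decide when to stop. Run to the end with $L=d$, it makes $O(d\log(1/\varepsilon))$ expected mistakes among its first $(1-\varepsilon)n$ predictions, for every $\varepsilon$.

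**Remark 2.** For polynomially many calls and constant $\varepsilon$, the hardest pools have size $2^{\Theta(\sqrt d)}$. On smaller pools a random order is cheap. On larger pools the learner can afford to estimate smaller probabilities.

## 5 Agnostic Learning

Now let the labels of the pool be arbitrary. Let $\mathrm{OPT}$ be the least number of points mislabeled by a concept in $\mathcal H$.

**Theorem 5.1.** *Let $\mathcal H$ be a known class of VC dimension at most $d$, where $d\ge1$. A deterministic learner that does not know $\mathrm{OPT}$ predicts all but $\varepsilon n$ points with $O(\mathrm{OPT}+d\log(1/\varepsilon))$ mistakes.*

*Proof.* For $k\ge d$, let $\mathcal H^k$ consist of the labelings that differ from some concept on at most $k$ points. On $10k$ points, $\mathcal H$ induces at most $(10e)^k$ labelings, and there are at most $(10e)^k$ sets of at most $k$ flips. Since $(10e)^2<2^{10}$, we have $\mathrm{VC}(\mathcal H^k)\le10k$.

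A *run with parameter $k$* applies Weigh-and-Predict to $\mathcal H^k$ on the currently unpredicted points, with dimension bound $10k$ and with $1/2$ in place of $\varepsilon$. It is aborted if its version space becomes empty. The proof of Theorem 4.5 applies until that moment, so the run makes at most $35k\ln(4e)+1\le85k$ mistakes.

Start with $k=d$. Double $k$ after an aborted run, and reset it to $d$ after a completed run. Each completed run at least halves the number of unpredicted points, so we stop after $\lceil\log(1/\varepsilon)\rceil$ of them.

In an aborted run, every concept mislabels more than $k$ of the points predicted in that run. Different runs predict different points, so the parameters of the aborted runs sum to at most $\mathrm{OPT}$. The parameter of a completed run is either $d$ or twice that of the aborted run just before it. The total number of mistakes is thus at most $85\,(3\,\mathrm{OPT}+d\lceil\log(1/\varepsilon)\rceil)$. ∎

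## 6 A learnable class with unbounded mistakes

By Theorem 4.1, every PAC learnable binary class has a mistake bound independent of $n$. This fails for infinite label sets. The example uses labels that partly name the concept, a device familiar from Daniely and Shalev-Shwartz (2014).

**Theorem 6.1.** *There is a PAC learnable class with countably many labels on which predicting half of a pool of size $n$ can require $\Omega(\log n)$ expected mistakes.*

*Proof.* Let $\mathcal X=\mathbb N$. Each finite sequence $(K_1,\dots,K_D)$ of disjoint finite sets defines a concept. It gives the points of $K_u$ the label $(K_1,\dots,K_u)$, and gives all other points the label 0.

From a realizable sample, keep one example whose label is a longest sequence. The concept defined by that sequence agrees with the whole sample. If all labels are 0, keep nothing and use the zero concept. This is a sample compression scheme of size one, so the class is PAC learnable (Littlestone and Warmuth, 1986).

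For large $n$, draw $K_1,\dots,K_D\subseteq[n]$ as in the level game, with $w=0$, $r=1$ and $D=\lfloor\frac12\log(n/2^{15})\rfloor$. Since $r=1$, once a key of level $u$ has been predicted, the sets $K_1,\dots,K_u$ have been shown. So a learner for our class can be simulated in the level game, by replacing each nonzero prediction with 1. Every mistake of the simulation is a mistake of the original learner. Lemma 4.11 gives at least $D/64$ expected mistakes. ∎

## 7 AI Disclosure

The results, proofs and text of this paper were produced by an AI model, Claude. They have not been checked by a human or by a proof assistant.

## 8 Conclusion and Future Work

A self-directed learner that may leave out a fixed fraction of the pool needs $\Theta(\mathrm{VC}(\mathcal H))$ mistakes, for every binary class. With polynomially many consistency calls, the worst case over classes of dimension $d$ becomes $\Theta(d^{3/2})$.

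The oracle lower bound uses a class built for the purpose, and says nothing about algorithms that exploit geometry. For halfspaces, the best polynomial-time bound lies between $\Omega(d)$ and $O(d^{3/2})$. Can it be made nearly linear? Theorem 6.1 raises a second question. Which dimension characterizes mistake bounds independent of $n$ when the label set is infinite?
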